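# A short proof of the superfast rate for second-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov showed that a convex function with Lipschitz continuous third derivative can be minimized at the rate $O(k^{-4})$ by a method that computes one Hessian and $O\left(\ln\frac1\epsilon\right)$ gradients per iteration. We give a short self-contained proof of this theorem, with a smaller constant. It rests on a comparison of the Hessians at two points and on the three-point inequality, applied twice. The simplification comes from computing the Hessian on the segment joining the current iterate to the starting point.

**Keywords:** convex optimization, second-order methods, contracting proximal methods, relative smoothness

## 1 Introduction

**Motivation.** On convex functions with Lipschitz continuous Hessian, second-order methods cannot guarantee a rate better than $O(k^{-7/2})$ [2]. Nesterov [12] found that this barrier disappears when the Lipschitz condition is placed on the third derivative. If $L$ is the corresponding constant and $R=\|x_0-x^*\|$, his method ensures

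$$f(x_k)-f^*\;\le\;\frac{7}{60}\left(\frac6k\right)^4LR^4\;=\;151.2\,\frac{LR^4}{k^4},\qquad k\ge1. \tag{1.1}$$

It does not require knowledge of $R$. Each iteration uses one Hessian and a number of gradients that is logarithmic in the accuracy (see (4.35) and (4.36) in [12]).

The proof in [12] simulates a third-order tensor step by finite differences of gradients. The simplest proof known to us is the later one in [13] (see also [1]), where this step is replaced by approximate minimization of $f+\mathrm{const}\cdot\|\cdot-y_k\|^4$. Both proofs involve *two* quartic functions. The first is centered at a moving point $y_k$ and makes the auxiliary problem well conditioned. The second is centered at $x_0$ and drives the acceleration. To link them, one has to:

- define acceptable points $T$ by a relative test;
- prove that these points satisfy $\langle\nabla f(T),y_k-T\rangle\ge c\|\nabla f(T)\|^{4/3}$;
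- carry this inequality through an estimating sequence;
- bound the gradients from below along the trajectory, in order to estimate the cost of the test.

Here *one* quartic function does both jobs. We use the contracting proximal scheme of Doikov and Nesterov [7] with prox-function $\frac14\|\cdot-x_0\|^4$, and we compute the Hessian at

$$(1-\gamma_k)x_{k-1}+\gamma_kx_0\qquad\text{instead of the customary}\qquad(1-\gamma_k)x_{k-1}+\gamma_kv_{k-1},$$

where $v_{k-1}$ is the current prox-center and $\gamma_k$ is the contraction coefficient. The error caused by freezing the Hessian then grows with the distance from $x_0$. So does the curvature of the prox-function, which absorbs this error. The auxiliary problem is therefore well conditioned as it stands, and none of the four steps above is needed.

The rate (1.1), with $128$ in place of $151.2$, follows from a telescoping sum. The same sum bounds the iterates, so we also dispense with the bounded level sets and the monotone variant used in Section 5 of [12].

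To our knowledge, this choice of the point is new. The other ingredients are known, and we prove them in the form we need. Lemma 1 is, up to constants, a special case of Theorem 3.2 in [7], where the rate $O(k^{-4})$ is obtained with third-order inner steps. The reflection argument in Lemma 2 goes back to Lemma 3 in [11], and a directional form of the same inequality appears in [8, Section 4.3]. The inner scheme is the gradient method of [3, 10], with a quadratic-plus-quartic scaling function as in [11, 12, 13].

Among related results, Doikov [6] uses contraction for a short proof of the rate $O(k^{-3})$ when the Hessian is Lipschitz continuous and a bound on $R$ is known. On our problem class, more elaborate methods reach the rate $O(k^{-5})$ up to logarithmic factors [5, 9, 14], and Dorn [8] determines the optimal total number of oracle calls. Our aim is only to simplify the proof of the theorem of [12].

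**Contents.** Section 2 analyzes the outer process, using only convexity. Section 3 solves its auxiliary problems with a single Hessian. Section 4 assembles the method and proves the main theorem.

**Notation and generalities.** We minimize a convex function $f:\mathbb R^n\to\mathbb R$ that has a minimizer $x^*$, and we put $f^*=f(x^*)$. The norm is the standard Euclidean one, and matrices and multilinear forms carry the induced norms. A norm $\langle Bx,x\rangle^{1/2}$ with $B\succ0$ reduces to this case by a linear change of variables. We write $L_3(g)$ for the Lipschitz constant of $D^3g$, and assume that $L_3(f)\le L$ with a known $L>0$. We place the origin at the starting point, which we may suppose is not optimal:

$$x_0=0,\qquad \nabla f(x_0)\ne0,\qquad R=\|x^*\|.$$

For a differentiable function $g$, let

$$\beta_g(x,y)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle .$$

This expression is linear in $g$, vanishes for affine $g$, and is nonnegative for convex $g$. In particular, if $\nabla^2g_1\preceq\nabla^2g_2$ everywhere, then $\beta_{g_1}\le\beta_{g_2}$.

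We use the classical *three-point inequality* [4] in the following form. Let $g$ and $\omega$ be differentiable, let $\omega$ be convex, and put $\psi=g+\beta_\omega(v,\cdot)$ for a fixed point $v$. Then, for all $w$ and $x$,

$$g(w)+\beta_{g+\omega}(w,x)\;\le\;g(x)+\beta_\omega(v,x)+\langle\nabla\psi(w),w-x\rangle. \tag{1.2}$$

Indeed, $\beta_\psi=\beta_{g+\omega}$, so the right-hand side equals $\psi(w)+\beta_{g+\omega}(w,x)$, and $\psi(w)\ge g(w)$.

Our prox-function is $d(x)=\frac14\|x\|^4$. It satisfies

$$\|x\|^2I\preceq\nabla^2d(x)\preceq3\|x\|^2I,\qquad \beta_d(x,x+h)\ge\tfrac1{12}\|h\|^4. \tag{1.3}$$

The first relation follows from $\nabla^2d(x)=\|x\|^2I+2xx^T$. For the second, put $t=\langle x,h\rangle$. Since $\|x\|^2\|h\|^2\ge t^2$,

$$\beta_d(x,x+h)=\tfrac14\left(\|h\|^2+2t\right)^2+\tfrac12\|x\|^2\|h\|^2\;\ge\;\tfrac1{12}\|h\|^4+\tfrac32\left(t+\tfrac13\|h\|^2\right)^2 .$$

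## 2 Contracting proximal method with inexact steps

Fix a number $r\in(0,R]$. We will compute one in Section 4. Put $A_0=0$ and, for $k\ge1$,

$$A_k=\frac{k^4}{256L},\qquad a_k=A_k-A_{k-1},\qquad \delta_k=\frac{r^3}{16k^2}. \tag{2.1}$$

The process starts from $x_0=v_0=0$. At iteration $k\ge1$, it forms the functions

$$g_k(u)=A_k\,f\!\left(\frac{A_{k-1}x_{k-1}+a_ku}{A_k}\right),\qquad \varphi_k(u)=g_k(u)+\beta_d(v_{k-1},u), \tag{2.2}$$

and chooses $v_k$ and $x_k$ such that

$$\|\nabla\varphi_k(v_k)\|\le\delta_k,\qquad x_k=\frac{A_{k-1}x_{k-1}+a_kv_k}{A_k}. \tag{2.3}$$

**Lemma 1.** *If (2.3) holds at iterations $1,\dots,k$, then $\|v_j\|\le3R$ and $\|x_j\|\le 3R$ for all $j\le k$, and*

$$f(x_k)-f^*\le\frac{128\,LR^4}{k^4}.$$

**Proof.** Let $E_j=A_j(f(x_j)-f^*)+\beta_d(v_j,x^*)$, so that $E_0=\frac14R^4$. For $1\le j\le k$ we have $g_j(v_j)=A_jf(x_j)$, and convexity of $f$ gives

$$g_j(x^*)\le A_{j-1}f(x_{j-1})+a_jf^*,\qquad \beta_{g_j+d}\ge\beta_d .$$

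Hence (1.2), with $g=g_j$, $\omega=d$ and $(v,w,x)=(v_{j-1},v_j,x^*)$, yields

$$E_j\le E_{j-1}+\delta_j\|v_j-x^*\|.$$

Put $D=\max_{j\le k}\|v_j-x^*\|$. Summing and using $\sum_j\delta_j\le\frac18R^3$, we obtain

$$\tfrac1{12}D^4\;\overset{(1.3)}{\le}\;\max_{j\le k}E_j\;\le\;\tfrac14R^4+\tfrac18R^3D .$$

If $D>2R$, the right-hand side is less than $\frac1{32}D^4$, which is impossible. Thus $D\le2R$. It follows that $\|v_j\|\le3R$, and the points $x_j$ are convex combinations of these points. It also follows that $A_k(f(x_k)-f^*)\le E_k\le\frac12R^4$. $\square$

## 3 Relative non-degeneracy of the auxiliary problem

Smoothness enters the proof only through the next inequality.

**Lemma 2.** *If $g$ is convex and $L_3(g)<\infty$, then for all $x$ and $y$,*

$$\nabla^2g(y)\preceq2\nabla^2g(x)+L_3(g)\|y-x\|^2I. \tag{3.1}$$

**Proof.** With $h=y-x$, we have

$$\nabla^2g(x+h)+\nabla^2g(x-h)-2\nabla^2g(x)=\int_0^1\left(D^3g(x+th)-D^3g(x-th)\right)[h]\,dt\;\preceq\;L_3(g)\|h\|^2I .$$

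Now drop the term $\nabla^2g(x-h)\succeq0$. $\square$

Since $a_k\le4A_k/k$, the contracted function satisfies $L_3(g_k)\le La_k^4/A_k^3\le1$. We compute its Hessian *at the center of the prox-function*:

$$Q_k=\nabla^2g_k(0)=\frac{a_k^2}{A_k}\nabla^2f(y_k),\qquad y_k=\frac{A_{k-1}}{A_k}\,x_{k-1}. \tag{3.2}$$

Apply (3.1) to $g_k$, first with $(x,y)=(u,0)$ and then with $(x,y)=(0,u)$. In both cases the last term is at most $\|u\|^2I\preceq\nabla^2d(u)$, so

$$\tfrac12Q_k-\tfrac12\nabla^2d(u)\;\preceq\;\nabla^2g_k(u)\;\preceq\;2Q_k+\nabla^2d(u).$$

This is where the choice of the point matters. With the Hessian of $g_k$ taken at $v_{k-1}$, the last term would be $\|u-v_{k-1}\|^2I$, which $\nabla^2d(u)$ does not dominate. Adding $\nabla^2d(u)$ throughout, we get

$$\tfrac14\nabla^2\rho_k(u)\preceq\nabla^2\varphi_k(u)\preceq\nabla^2\rho_k(u),\qquad\text{where}\quad\rho_k(u)=\langle Q_ku,u\rangle+2d(u). \tag{3.3}$$

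Accordingly, we minimize $\varphi_k$ by the gradient method with scaling function $\rho_k$:

$$u_0=0,\qquad u_{i+1}=\arg\min_u\left\{\langle\nabla\varphi_k(u_i),u\rangle+\beta_{\rho_k}(u_i,u)\right\},\quad i\ge0. \tag{3.4}$$

Each step needs one gradient of $f$, because

$$\nabla\varphi_k(u)=a_k\nabla f\!\left(y_k+\tfrac{a_k}{A_k}u\right)+\|u\|^2u-\|v_{k-1}\|^2v_{k-1}.$$

The minimization in (3.4) needs no oracle calls. It amounts to solving $(Q_k+\|u\|^2I)u=s$ for a known vector $s$. For $s\neq0$, this reduces to the monotone scalar equation $\lambda=\|(Q_k+\lambda I)^{-1}s\|^2$ in $\lambda>0$. As in [12], we take this subproblem to be solved exactly.

By (1.3), the function $\varphi_k$ is coercive. Let $u^*$ be its minimizer.

**Lemma 3.** *The points (3.4) satisfy $\|u_i-u^*\|^4\le6\left(\frac34\right)^i\rho_k(u^*)$ for all $i\ge0$.*

**Proof.** By (3.3), the function $\omega=\rho_k-\varphi_k$ is convex and $\beta_\omega\le\frac34\beta_{\rho_k}$. The function $\psi=\varphi_k+\beta_\omega(u_i,\cdot)$ differs by a constant from the objective in (3.4), so $\nabla\psi(u_{i+1})=0$. Hence (1.2), with $g=\varphi_k$ and $(v,w,x)=(u_i,u_{i+1},u^*)$, gives

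$$\varphi_k(u_{i+1})+\beta_{\rho_k}(u_{i+1},u^*)\le\varphi_k(u^*)+\tfrac34\beta_{\rho_k}(u_i,u^*).$$

Since $\varphi_k(u_{i+1})\ge\varphi_k(u^*)$ and $\beta_{\rho_k}(0,u^*)=\rho_k(u^*)$, we get $\beta_{\rho_k}(u_i,u^*)\le\left(\frac34\right)^i\rho_k(u^*)$. The claim follows from $\beta_{\rho_k}\ge2\beta_d$ and (1.3). $\square$

## 4 The second-order method and its complexity

We still have to choose $r$. Put

$$H=\|\nabla^2f(x_0)\|,\qquad G=(2H+LR^2)R,$$

and let $r$ be the positive root of the equation

$$(2H+Lr^2)\,r=\|\nabla f(x_0)\|. \tag{4.1}$$

By Lemma 2, $\|\nabla^2f\|\le2H+LR^2$ on the segment $[x_0,x^*]$. Since $\nabla f(x^*)=0$, this gives $\|\nabla f(x_0)\|\le G$. Hence $r\le R$, as required. The numbers $R$ and $G$ appear only in the analysis.

> **Second-Order Contracting Method** (4.2)
>
> **Initialization.** Set $v_0=x_0=0$. Define $r$ by (4.1), and $A_k$, $a_k$, $\delta_k$ by (2.1).
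>
> **Iteration $k\ge1$.**
>
> 1. Compute the matrix $Q_k$ by (3.2).
> 2. Run (3.4) until $\|\nabla\varphi_k(u_i)\|\le\delta_k$.
> 3. Set $v_k=u_i$ and $x_k=y_k+\frac{a_k}{A_k}v_k$.

**Theorem 1.** *Let $f$ be convex, with a minimizer $x^*$ and with $L_3(f)\le L$. Then method (4.2) is well defined, and for every $k\ge1$,*

$$f(x_k)-f^*\le\frac{128\,L\|x_0-x^*\|^4}{k^4}. \tag{4.3}$$

*Iteration $k$ computes one Hessian and at most $20\ln\Lambda_k$ gradients of $f$, where*

$$\Lambda_k=\frac{1600\,k^4G}{Lr^3}.$$

**Proof.** In view of Lemma 1, we only need to bound the length of Step 2. Suppose that the first $k-1$ iterations have been completed. The choice $v_k=u^*$ would satisfy (2.3), so Lemma 1 gives $\|u^*\|\le3R$ and $\|y_k\|\le\|x_{k-1}\|\le3R$.

By Lemma 2, $\|\nabla^2f(y_k)\|\le2H+9LR^2$. Also, $a_k^2/A_k\le k^2/(16L)$. Therefore, on the ball $\|u\|\le4R$,

$$\|\nabla^2\varphi_k(u)\|\overset{(3.3)}{\le}\|\nabla^2\rho_k(u)\|\overset{(1.3)}{\le}\frac{k^2(2H+9LR^2)}{8L}+96R^2\le M\overset{\rm def}{=}\frac{100\,k^2G}{LR}.$$

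Note that $MR=\Lambda_k\delta_k\le\frac1{16}\Lambda_kR^3$ and $\Lambda_k\ge1600$. Since $\rho_k(u^*)\le\frac12M(3R)^2$, Lemma 3 gives

$$\|u_i-u^*\|^4\le27MR^2\left(\tfrac34\right)^i\le2\Lambda_kR^4\left(\tfrac34\right)^i .$$

As soon as $\left(\frac43\right)^i\ge2\Lambda_k^5$, we have $\|u_i-u^*\|\le R/\Lambda_k$. Then the segment $[u^*,u_i]$ lies in the above ball, and

$$\|\nabla\varphi_k(u_i)\|\le M\|u_i-u^*\|\le\delta_k .$$

Thus Step 2 stops after at most $2+\ln(2\Lambda_k^5)/\ln\frac43\le20\ln\Lambda_k$ gradient evaluations. $\square$

In [12], the cost is expressed through the target accuracy and a lower bound $\epsilon_g$ on the norms of the gradients met by the method. Theorem 1 translates into these terms as follows.

**Corollary 1.**

*(a) Let $0<\epsilon\le\min\{f(x_0)-f^*,\,128LR^4\}$. Method (4.2) finds a point with $f(x_K)-f^*\le\epsilon$ in $K\le7R\,(L/\epsilon)^{1/4}$ iterations. Each of them computes one Hessian and at most $80\ln\frac{43GR}{\epsilon}$ gradients.*

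*(b) If $\|\nabla f(x_0)\|$ and $\|\nabla f(x_k)\|$ are at least $\epsilon_g>0$, then iteration $k$ computes at most $100\ln\frac{24G}{\epsilon_g}$ gradients.*

**Proof.** From (4.1) and $r\le R$, we get $R/r\le G/\|\nabla f(x_0)\|$. Hence

$$\Lambda_k\le1600\,\frac{k^4G}{LR^3}\left(\frac{G}{\|\nabla f(x_0)\|}\right)^3. \tag{4.4}$$

(a) Take $K=\lceil R(128L/\epsilon)^{1/4}\rceil$. Then $f(x_K)-f^*\le\epsilon$ by (4.3), and $K^4\le2048LR^4/\epsilon$. By convexity, $\|\nabla f(x_0)\|\ge\epsilon/R$. So (4.4) gives $\Lambda_k\le(43GR/\epsilon)^4$ for $k\le K$.

(b) By Lemma 2, $\|\nabla^2f(x)\|\le16G/R$ for $\|x\|\le4R$. A step of length $\epsilon_gR/(16G)\le R$ from $x_k$ along the antigradient stays in this ball, and therefore decreases $f$ by at least $\epsilon_g^2R/(32G)$. Comparing this with (4.3), we get $k^4\le4096LR^3G/\epsilon_g^2$. So (4.4) gives $\Lambda_k\le(24G/\epsilon_g)^5$. $\square$

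A value of $\epsilon$ larger than those in part (a) is already attained by $x_0$ or by $x_1$. Our constant $G$ does not exceed the gradient bound derived for the accelerated method in Section 5 of [12]. Thus Theorem 1 and Corollary 1 contain both the rate (4.35) and the complexity bound (4.36) of [12].

## 5 Conclusion

The superfast rate follows from two facts. By (3.1), the Hessian at one point describes the Hessians at all other points, up to a factor of two and an error quadratic in the distance. A quartic prox-function centered at the same point has enough curvature to cover this error. The contraction scales the error to the required size, and the condition $La_k^4\le A_k^3$ that this imposes allows $A_k$ to grow like $k^4$.

The argument discards the nonnegative terms $\beta_d(v_{k-1},v_k)$, whose analogues are used by the methods with rate $O(k^{-5})$. We do not know whether that rate has an equally short proof.
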